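# Selling Bundles of Clicks: Concavity Characterizes Truthful Learning in Bandit Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pay-per-click auction must learn click-through rates while it elicits the advertisers' values. Existing exactly truthful mechanisms assume that value is linear in clicks, which excludes budgets, diminishing returns, and interactions between ads. We determine which valuations over *bundles* of clicks allow exact truthfulness together with sublinear regret. For a convex class containing the budget-additive valuations, this is possible if and only if its members are concave up to an error $o(T)$, where $T$ is the horizon. With $K$ ads we obtain regret $\tilde O(K^{5/7}T^{6/7})$ for all concave valuations, including gross substitutes, and $O(K\sqrt{T\log T})$ for separable concave ones. In contrast, one submodular advertiser with two ads forces linear regret. Our mechanisms reproduce, in distribution, an auction that sees all clicks in advance. They do so with slightly negative probabilities, which a small amount of random play absorbs.

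## 1 Introduction

An advertising platform repeatedly chooses an ad to show and observes whether it is clicked. It must learn the click-through rates (CTRs), which is a multi-armed bandit problem. It must also find out what clicks are worth to the advertisers, which is a mechanism design problem. When each advertiser has a single value per click, both tasks can be solved at once with near-optimal regret (Babaioff et al. 2015).

Advertisers rarely fit this description. They run several ads, cap their campaigns, and value a click less once a similar one has been obtained. With known CTRs, the Vickrey–Clarke–Groves (VCG) mechanism handles all such preferences. Babaioff et al. (2013) began the study of multi-parameter mechanisms with unknown CTRs, and left open how much welfare a truthful mechanism can achieve.

As a warm-up, consider a natural scheme, *Estimate-then-Auction*. It shows every ad for a while, estimates which bundles of clicks can be delivered in the remaining time, and runs VCG over those bundles.

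### 1.1 Untruthfulness of Estimate-then-Auction

A run of unclicked impressions can leave the chosen bundle undelivered. What an advertiser receives in that event depends on her bid, and need not maximize welfare, so the VCG argument breaks. Babaioff et al. (2013) point to this obstacle: a mechanism cannot offer a menu of click bundles, because it cannot guarantee any of them.

Failed deliveries can be made exponentially rare, so one might expect that a small correction always restores truthfulness. We will see that for some valuations every correction costs a constant fraction of the welfare. This raises two questions:

- *For which valuations over bundles of clicks is there an exactly truthful mechanism with sublinear regret?*
- *Is regret of order $\sqrt T$ possible when values are not linear in clicks?*

### 1.2 Our Contributions

Our first contribution is a method for obtaining exact truthfulness (Section 3). We design an auction that sees all clicks in advance, and write its outcome distribution as that of a policy whose action probabilities may be negative. If the negative terms arise only on histories that are unlikely under every CTR vector, then mixing in random play with probability $1/T$ yields a genuine policy.

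Our second contribution is to apply this method to concave valuations (Section 4). Concavity makes the clairvoyant auction local: whether it selects a bundle depends only on the clicks up to slightly beyond that bundle.

Finally, we prove that concavity is necessary (Section 5). Together these results give a characterization (Theorem 5). The main cases are as follows.

| Valuations | Regret of truthful mechanisms |
|---|---|
| Separable concave, including additive values and per-ad caps | $O(K\sqrt{T\log T})$ |
| Concave, including budget-additive, gross substitutes, and perfect complements | $\tilde O(K^{5/7}T^{6/7})$ |
| Submodular, already with two ads | $\Omega(T)$ |
| Separable but not concave, already with two ads | $\Omega(T)$ |

The first bound is optimal in $T$ up to the logarithm. We do not claim that the exponent $6/7$ is optimal, and we do not address running time.

### 1.3 Related Work

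**Single-Parameter Bandit Mechanisms.** Babaioff et al. (2014) and Devanur and Kakade (2009) show that deterministic mechanisms that are truthful for every click realization lose order $T^{2/3}$. Babaioff et al. (2015) obtain $\tilde O(\sqrt{KT})$ regret with randomized payments. The version with adversarial clicks, posed by Slivkins (2011), is taken up in a recent preprint (arXiv:2612.32604).

**Multi-Parameter Bandit Mechanisms.** The closest work is Babaioff et al. (2013), where an advertiser has one value per click for each of several ads. They show that truthfulness for every click realization permits only trivial mechanisms. For truthfulness in expectation over clicks, which we adopt, they give a single-advertiser mechanism that beats random allocation when the ads differ enough. We know of no stronger published guarantee in that model, and of none for nonlinear valuations. We use their payment reduction. Kandasamy et al. (2023) learn VCG mechanisms in a different feedback model, with asymptotic incentive guarantees.

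**Bandits with Nonlinear Objectives.** Without incentives, budgets and concave objectives are treated by Badanidiyuru et al. (2018) and Agrawal and Devanur (2014). Our lazy algorithm uses a technique of Banerjee et al. (2022). They make confidence bounds monotone, so that unread data cannot change the current choice, and couple a run that reads data on demand with one that reads all of it.

**Exact Truthfulness from Samples.** Our clairvoyant auctions are maximal in distributional range (Dobzinski and Dughmi 2009), with a range that depends on the clicks. Dughmi et al. (2017) obtain exact incentive compatibility from Bernoulli factories, using an unbounded number of offline samples. Here there are only $T$ samples, and each click changes the outcome. We represent policies by path counts, as in Girshick et al. (1946), and compare these counts with binomial coefficients, as in Nacu and Peres (2005).

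## 2 Preliminaries

For $c\in\mathbb N^K$ we write $|c|=\sum_jc_j$, $c(J)=\sum_{j\in J}c_j$ and $\mu^c=\prod_j\mu_j^{c_j}$. Inequalities and the minimum $\wedge$ act coordinatewise. The vectors $e_j$ and $\mathbf 1_J$ are indicators, and $\delta_c$ is the point mass at $c$.

### 2.1 General Bandit Auction Model

There are $K$ ads with unknown CTRs $\mu\in[0,1]^K$ and a known horizon $T\ge 2$. A *policy* shows one ad at a time and observes whether it is clicked. It may stop at any point, and must stop after $T$ impressions. Its outcome is the vector $C$ of click counts, which lies in the set of *bundles* $\mathcal C=\{c\in\mathbb N^K:|c|\le T\}$.

We use the standard stack representation. Ad $j$ has an infinite stack of independent Bernoulli$(\mu_j)$ entries, and each impression reads the next entry. We write $\omega$ for the array of all stacks.

**Valuations.** The ads are partitioned among $n$ advertisers. Advertiser $i$ has a private *valuation* $v_i$, which is a function of the click counts of her own ads. It satisfies $v_i(0)=0$, and each additional click raises it by an amount in $[0,1]$. The welfare is $w=\sum_iv_i$.

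**Mechanisms.** Each advertiser bids a valuation from a known domain. The mechanism then runs a policy and charges payments, which depend only on the bids, its own coins, and the observed clicks. It is *truthful* if, for every $\mu$ and all bids of the others, bidding $v_i$ maximizes advertiser $i$'s expected value minus expected payment. It is *individually rational* if a truthful advertiser never has negative utility.

Let $\mathrm{OPT}$ be the largest expected welfare of a policy that knows $\mu$ and $w$. The *regret* of a mechanism is the supremum of $\mathrm{OPT}-\mathbb E[w(C)]$ over all $\mu$ and all truthful bid profiles.

An allocation rule, which maps bids to policies, is *cyclically monotone* if
$$\sum_{l=1}^{L}\mathbb E_{v^l}\big[v^l(C)-v^{l-1}(C)\big]\ge0$$
for every $\mu$, every advertiser, all bids of the others, and every cycle $v^0,\dots,v^L=v^0$ of her bids. The subscript denotes the bid submitted.

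**Fact 1** (Babaioff et al. 2013, Theorem 3.1). *Suppose valuations are nonnegative and each domain is closed under multiplication by scalars in $[0,1]$. For every cyclically monotone rule and every $\gamma\in(0,1)$, there is a truthful, individually rational mechanism whose allocation agrees with the rule with probability at least $1-n\gamma$.*

The payments of this mechanism include occasional rebates.

### 2.2 Separable, Concave, and Submodular Valuations

We measure the failure of concavity by the *defect*
$$\operatorname{def}(v)=\max\Big\{\tfrac{v(x)+v(y)}2-v(z)\ :\ x,y,z\in\mathcal C,\ x+y=2z\Big\}.$$
The defect is nonnegative and subadditive. It vanishes when $v$ is the restriction of a concave function, as in the following examples.

- **Separable concave:** $v(c)=\sum_jw_j(c_j)$, where the marginal values $b_j(a)=w_j(a)-w_j(a-1)$ are nonincreasing in $a$.
- **Budget-additive:** $v(c)=\min\{\alpha\cdot c,\ \Gamma\}$ with $\alpha\in[0,1]^K$ and $\Gamma\ge0$. This includes additive valuations.
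- **Perfect complements:** $v(c)=\min_jc_j$.
- **Gross substitutes**, in the multi-unit ($M^\natural$-concave) sense. These extend to concave functions (Murota 2003, Chapter 6).

A valuation is *submodular* if every marginal value $v(c+e_j)-v(c)$ is nonincreasing in $c$. A submodular valuation can have defect of order $T$.

## 3 Signed Plans for Imitating Clairvoyant Auctions

We begin with separable concave valuations, where both the idea and the difficulty are easy to see. We then describe the general method.

### 3.1 Case Study: A Lazy Knapsack

We treat each click as an item whose size is an estimate of the time needed to obtain it. Set
$$a_0=\lceil84K\ln(T+1)\rceil,\qquad \epsilon=\sqrt{Ka_0/T},\qquad m=a_0/\epsilon,\qquad B=(1-13\epsilon)T,$$
so that $Km=\epsilon T$. Assume $\epsilon<1/13$.

Let $\tau_j(a)$ be the position of the $a$-th one in stack $j$, and let $\hat p_j(a)=\tau_j(a)/a$. Ad $j$ is *active* if $\tau_j(a_0)\le m$. Put $\sigma_a=\frac12\sqrt{a_0/a}$. For an active ad and $a>a_0$, define
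$$\eta_j=\epsilon\,\hat p_j(a_0)^2,\qquad L_j(a)=\eta_j+\max_{a_0\le a'<a}(1-\sigma_{a'})\hat p_j(a'),\qquad \Lambda_j(a)=\sum_{a_0<a'\le a}L_j(a'),$$
with $\Lambda_j(a_0)=0$. The size $L_j(a)$ is nondecreasing in $a$ and is known once click $a-1$ has arrived.

The *deadline* of click $a$ is stack position $\Lambda_j(a-1)+13m$. Let $\kappa_j$ be the largest $a\le T$ such that clicks $a_0+1,\dots,a$ all meet their deadlines. An active ad *defaults* if $\kappa_j<T$.

Consider the fractional knapsack problem with capacity $B$ and one item $(j,a)$ for each active $j$ and each $a_0<a\le\kappa_j$. The item has size $L_j(a)$ and value $b_j(a)$. The constraints depend on the stacks but not on the bids.

**Algorithm 1 (Lazy Knapsack).**

1. Show each ad until it has $a_0$ clicks or $\lfloor m\rfloor$ impressions. Give these impressions weight $1$. Declare the active ads live, and set $S=0$.
2. While $S<B$ and some ad is live:
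   - Choose the live ad $j$ whose next click $a$ has the largest ratio $b_j(a)/L_j(a)$, breaking ties by index.
   - Show $j$ until this click arrives or no position up to its deadline remains. Give each of these impressions weight $\min\{1,(B-S)/L_j(a)\}$.
   - If the click arrived, add $L_j(a)$ to $S$. If it did not arrive, or if $a=T$, ad $j$ is no longer live.

**Lemma 1.** *On every array of stacks, Algorithm 1 uses at most $T$ impressions. The clicks it obtains in step 2, taken with their weights, form an optimal solution of the fractional knapsack problem.*

*Proof.* See Appendix A.1.

If the weights could be used as probabilities, we would have a welfare maximizer over a bid-independent range. They cannot quite be used in this way. Suppose an attempt has weight $1/2$ and we skip it on a coin flip. We then never learn whether it would have missed its deadline, in which case the remaining capacity belonged to another ad. A weight that rises after a default amounts to stopping with negative probability.

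### 3.2 Clairvoyant Auctions and Signed Plans

**Definition 1.** A *clairvoyant auction* specifies, for each $\omega$, a set of lotteries over bundles and a penalty for each lottery. Neither depends on the bids. Given bids $b$, it selects a lottery $X(b,\omega)$ from this set that maximizes expected reported welfare minus penalty.

A *state* $s=(c,f)$ records the numbers of clicked and unclicked impressions of each ad, with $|s|=|c|+|f|\le T$. Put
$$M(s)=\prod_j\binom{c_j+f_j}{c_j},\qquad \pi_\mu(s)=\mu^c(1-\mu)^f.$$
Stopping, denoted by action $0$, is always legal. Showing an ad $j\in[K]$ is legal when $|s|<T$.

**Definition 2.** A *signed plan* is a real array $y(s,j)$, indexed by $|s|<T$ and $j\in[K]$. Its *stopping weights* are
$$y(s,0)=\mathbb 1\{s=0\}+\sum_j\big[y((c-e_j,f),j)+y((c,f-e_j),j)-y(s,j)\big],\tag{1}$$
where entries outside the index set are zero. Its *law* is
$$\mathcal L_\mu(y)=\sum_sy(s,0)\pi_\mu(s)\,\delta_c=\delta_0+\sum_{s}\sum_{j\in[K]}y(s,j)\,\pi_\mu(s)\,\mu_j\,(\delta_{c+e_j}-\delta_c).\tag{2}$$

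The second equality follows by substituting (1). A deterministic policy gives a plan in which $y(s,a)$ counts its histories that have state $s$ and are followed by action $a$. This plan is nonnegative, and its law is the outcome distribution of the policy. Mixtures of policies give averages of plans.

### 3.3 Repairing Negative Weights

Let $Q=(K+1)(T+1)^K$.

**Theorem 1 (Repair).** *Let $X$ be a clairvoyant auction on domains as in Fact 1. Suppose that for every bid profile $b$ there is a signed plan $y_b$ such that*

1. *$\mathcal L_\mu(y_b)=\mathbb E_\mu[X(b,\omega)]$ for every $\mu$, and*
2. *$y_b(s,a)\ge-M(s)/(TQ)$ for every state $s$ and legal action $a$, including $a=0$.*

*Then there is a truthful, individually rational mechanism whose expected welfare is at least that of $X$ minus $2$.*

*Proof Sketch.* A bid-independent random policy has all weights at least $M(s)/Q$. Mixing it in with probability $1/T$ removes every negative weight and preserves cyclic monotonicity. The full proof is in Appendix A.1.

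The next lemma is our tool for checking the second condition. A *prefix* consists of a finite initial segment of each stack, and its state counts the ones and zeros in each segment. A prefix *forces* an event if every array extending it lies in the event.

**Lemma 2.** *Suppose an event has probability at most $\beta$ under every $\mu$. Then, for each state $s$, at most $(T+1)^K\beta M(s)$ prefixes with state $s$ force it.*

*Proof.* Take $\mu_j=c_j/(c_j+f_j)$, with any value if the denominator is zero. Then $c_j$ is a mode of Binomial$(c_j+f_j,\mu_j)$, so $M(s)\pi_\mu(s)\ge(T+1)^{-K}$. The prefixes with state $s$ are disjoint events of probability $\pi_\mu(s)$ each. Hence at most $\beta/\pi_\mu(s)$ of them force the event. ∎

## 4 Truthful Mechanisms for Concave Valuations

### 4.1 Separable Concave Valuations

**Theorem 2.** *For separable concave valuations there is a truthful, individually rational mechanism with regret $O(K\sqrt{T\log T})$.*

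*Proof Sketch.* The weights of Algorithm 1 define a signed plan whose law is that of the knapsack optimum. Negative weights occur only after a default, and defaults are rare under every $\mu$. Lemma 2 and Theorem 1 then apply. See Appendix A.2.

Regret $\Omega(\sqrt{KT})$ is unavoidable for $2\le K\le T$, even with known additive values (Auer et al. 2002).

### 4.2 General Concave Valuations

**Theorem 3.** *Let advertiser $i$'s domain consist of all valuations with defect at most $D_i$. Put $D=\sum_iD_i$ and $\rho=\min\{1,(D+K)/T\}$. There is a truthful, individually rational mechanism with regret*
$$O\Big(T\cdot\big(K^4\rho\ln^2(e/\rho)\big)^{1/7}\Big).$$

For $D=0$ this is $\tilde O(K^{5/7}T^{6/7})$. For fixed $K$ it is $o(T)$ whenever $D=o(T)$.

Without separability, a default by one ad can make the clairvoyant auction want fewer clicks from another. Those clicks may already have been delivered. We therefore need a new auction, with new parameters:
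$$\epsilon=\big(21K^2\sqrt\rho\,\ln(e/\rho)\big)^{2/7},\qquad m=\lceil\epsilon T/K\rceil,\qquad r=\big\lceil2T\sqrt{\rho/\epsilon}\,\big\rceil.$$
Assume $\epsilon\le1/10$.

**The range.** The first $m$ entries of each stack are its *exploration entries*. Let $c^0_j$ be the number of ones among them, and put $q_j=c_j^0/m-2\epsilon$. Ad $j$ is *active* if $q_j\ge\epsilon$.

For an active ad, the $a$-th click after exploration has as its deadline the stack position $2m+\lceil a/q_j\rceil$. Let $\kappa_j$ be the largest $a\in\{0,\dots,T\}$ such that the first $a$ of these clicks meet their deadlines. For an inactive ad put $\kappa_j=T$. Ad $j$ *defaults* if $\kappa_j<T$. Define
$$\mathcal X=\Big\{x\in\mathbb N^K:\ x_j=0\text{ for inactive }j,\quad\sum_{j\text{ active}}x_j/q_j\le(1-6\epsilon)T\Big\}.$$

**The auction.** Let $w$ be the reported welfare. For $k\in\{0,\dots,T\}^K$, let $x(k)$ be the lexicographically first maximizer of
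$$H(x)=w(c^0+x)-\frac\epsilon T\|x\|_2^2\qquad\text{over }x\in\mathcal X,\ x\le k.$$
The clairvoyant auction selects the bundle $c^0+x(\kappa)$.

Concavity is used only in the following lemma. It says that a cap matters only when the optimum is close to it.

**Lemma 3 (Locality).** *If $k_j<T$ and $x(k+e_j)\ne x(k)$, then both points have $j$-th coordinate greater than $k_j-r$.*

*Proof Sketch of Theorem 3.* We expand the auction's outcome by inclusion–exclusion over the caps. The leading term is the outcome of an Estimate-then-Auction policy. By Lemma 3, every other term concerns a default within $r$ clicks of the bundle it affects, so it can be checked within $T$ impressions.

This check produces up to $r$ unwanted clicks per ad. We remove them with the identity $\mu_j=1-(1-\mu_j)$, which writes a click as a signed combination of no impression and an unclicked impression. The coefficients grow exponentially in $r$, and the rarity of defaults outweighs this growth. Appendix A.3 proves the lemma and the theorem.

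## 5 Necessity of Concavity

The lower bounds use a single advertiser who owns all the ads. Partition the ads into groups $J_1$ and $J_2$, fix nonnegative integers with $a_1+a_2=T$, and define the *overflows*
$$h_i(c)=\big(c(J_i)-a_i\big)_+,\qquad i=1,2.$$
No bundle overflows in both groups.

**Lemma 4 (Two peaks).** *Suppose the domain contains $v_\theta=v-\theta_1h_1-\theta_2h_2$ for all $\theta\in[0,\lambda]^2$. Let $V=\max_{\mathcal C}v_{(\lambda,\lambda)}$. Suppose bundles $x,y$ satisfy $h_2(x)=h_1(y)=0$ and $\min\{v(x),v(y)\}\ge V+\Delta$, where $\Delta>0$. Then every truthful mechanism has regret at least $\Delta^2/(10\lambda T)$.*

*Proof Sketch.* The interaction between $\theta_1$ and $\theta_2$ in the advertiser's utility is a polynomial in $\mu$ of degree at most $T$. Each of its monomials has degree above $a_1$ in the first group and above $a_2$ in the second, so the polynomial is zero. The mechanism therefore cannot move to one peak when the other loses value. See Appendix A.4.

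**Theorem 4.** *Every truthful mechanism has regret at least*

- *(a) $T/160$ for submodular valuations on two ads, when $T$ is even;*
- *(b) $T/40$ for separable valuations on two ads, when $T$ is even;*
- *(c) $\operatorname{def}(u)^2/\big(40(8K+11)T\big)$ on the convex hull of $u$ and the budget-additive valuations on $K$ ads, where $u$ is any valuation that ignores ad $K$.*

*Proof.* See Appendix A.4.

We can now state the characterization. A *class* assigns to each $k$ and $T$ a set $\mathcal V_{k,T}$ of valuations on $k$ ads. It is *rich* if each $\mathcal V_{k,T}$ is convex, contains the budget-additive valuations, and is contained in $\mathcal V_{k+1,T}$ once a worthless ad is added. The concave valuations form a rich class, as do the submodular valuations and the set of all valuations.

A class is *truthfully learnable* if, for every fixed assignment of finitely many ads to advertisers, there are truthful mechanisms for it with regret $o(T)$.

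**Theorem 5 (Characterization).** *A rich class is truthfully learnable if and only if, for every $k$,*
$$\sup_{v\in\mathcal V_{k,T}}\operatorname{def}(v)=o(T).$$
*The condition is sufficient for every class, rich or not.*

*Proof.* Sufficiency follows from Theorem 3. If the condition fails, there are $k$ and $\alpha>0$ such that, for infinitely many $T$, some $u\in\mathcal V_{k,T}$ has defect at least $\alpha T$. By richness, $\mathcal V_{k+1,T}$ contains the domain of Theorem 4(c) with $K=k+1$. The regret is therefore linear along these horizons. ∎

The obstruction requires both learning and incentives. With known CTRs, VCG has zero regret. Without incentives, Estimate-then-Auction has sublinear regret for all valuations: its welfare bound, Step 5 of Appendix A.3, does not use the defect, so it can be run with the parameters for $D=0$.

## 6 Conclusion

Exact truthfulness is compatible with learning click-through rates for all concave valuations, and for no rich class that departs from concavity on the scale of the horizon. In particular, gross substitutes are truthfully learnable and submodular valuations are not.

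Three questions remain: *(i)* whether $\tilde O(\sqrt T)$ regret is possible for all concave valuations, *(ii)* whether the factor $K$ in Theorem 2 can be reduced to $\sqrt K$, and *(iii)* whether the repaired policies can be run in polynomial time.

## Appendix A: Omitted Proofs

### A.1 Section 3 Proofs

**Proof of Lemma 1.** Suppose the last click attempted for ad $j$ in step 2 is click $a_j$. Then $j$ is shown at most $\Lambda_j(a_j-1)+13m$ times. An ad with no attempt is shown at most $m$ times. Every click counted in $\sum_j\Lambda_j(a_j-1)$ arrived before the final attempt began, and at that moment $S<B$. The total number of impressions is therefore at most $B+13Km=T$.

The ratios $b_j(a)/L_j(a)$ are nonincreasing in $a$. Hence the best remaining item can always be found among the next items of the live ads. An attempt either obtains such a best item, or concerns the nonexistent item $(j,\kappa_j+1)$. In the second case it leaves $S$ unchanged and removes an ad that has no items left.

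Items are thus obtained in nonincreasing order of ratio until the capacity or the items run out. Each has weight $1$, except that the last has the fraction that fits. This is the greedy solution, which is optimal for the fractional knapsack problem. ∎

**Proof of Theorem 1.** Define a background policy as follows. It draws $N$ uniformly from $\mathcal C$ and shows each ad $j$ exactly $N_j$ times, in a fixed order. It then takes a uniformly random legal action, and stops. Given $N=c+f$, it has $M(s)$ histories with state $s=(c,f)$. Its plan therefore satisfies $y^{\rm bg}(s,a)\ge M(s)/Q$ for all legal $(s,a)$.

Let $y=(1-1/T)y_b+y^{\rm bg}/T$. Since (1) is affine, condition 2 gives $y(s,a)\ge0$ for all legal pairs. Consider the policy that in state $s$ takes action $a$ with probability proportional to $y(s,a)$, and stops if all these weights vanish.

By induction on $|s|$, this policy reaches $s$ and takes action $a$ with probability $y(s,a)\pi_\mu(s)$. Indeed, the induction hypothesis and (1) show that it reaches $s$ with probability $\pi_\mu(s)\sum_{a}y(s,a)$. For every $\mu$, its outcome distribution is therefore
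$$(1-1/T)\,\mathbb E_\mu[X(b,\omega)]+\mathcal L_\mu(y^{\rm bg})/T.$$

We check that this rule is cyclically monotone. Fix $\omega$, the other bids, and a cycle $v^0,\dots,v^L=v^0$. Let $\Phi_l$ be the auction's objective under bid $v^l$, and let $X_l$ be the selected lottery. Extending valuations linearly to lotteries,
$$\sum_l(v^l-v^{l-1})(X_l)=\sum_l\big[\Phi_l(X_l)-\Phi_{l-1}(X_l)\big]=\sum_l\big[\Phi_{l-1}(X_{l-1})-\Phi_{l-1}(X_l)\big]\ge0.$$
Now take expectations over $\omega$. The background does not depend on the bids, so it contributes zero to the cyclic sum.

Apply Fact 1 with $\gamma=1/(nT)$. Welfare lies in $[0,T]$, so the mixing and the payment reduction each lose at most $1$. ∎

### A.2 Section 4.1 Proofs

**Proof of Theorem 2.** If $\epsilon\ge1/13$, showing nothing meets the bound. Assume $\epsilon<1/13$, which implies $Ka_0\le T$.

*Step 1: the auction.* Let $c^0$ be the clicks obtained in step 1 of Algorithm 1. Consider the bundles $c\in\mathcal C$ with $c_j=c^0_j$ for inactive ads and $a_0\le c_j\le\kappa_j$ for active ads. The range consists of all lotteries over these bundles with $\mathbb E\sum_{j\text{ active}}\Lambda_j(c_j)\le B$. The penalty is zero.

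For any such lottery, the numbers $\Pr(c_j\ge a)$ form a feasible knapsack solution. The expected welfare is $w(c^0)$ plus the value of that solution. Let $X$ be the lottery that delivers all clicks of Algorithm 1, keeping the last one with probability equal to its weight. By Lemma 1, $X$ lies in the range and maximizes welfare over it.

*Step 2: defaults are rare.* An ad with $\mu_j=0$ is almost surely inactive. For the other ads put $p_j=1/\mu_j$. We use the following tail bound (Janson 2018, Theorems 2.1 and 3.1). A sum of $a$ i.i.d. geometric variables lies beyond $t$ times its mean, on the side away from the mean, with probability at most $e^{-a(t-1-\ln t)}$. For $t=1\pm\sigma$ with $\sigma\le1/2$, this is at most $e^{-a\sigma^2/3}$. Hence the event
$$\mathcal G=\big\{|\hat p_j(a)-p_j|\le\sigma_ap_j\ \text{ for all }j\text{ with }\mu_j>0\text{ and all }a_0\le a\le T\big\}$$
fails with probability at most $\beta=2KTe^{-a_0/12}$.

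Assume $\mathcal G$, fix an active ad, and drop its index. We have $p/2\le\hat p(a_0)\le\min\{3p/2,1/\epsilon\}$. It follows that
$$p\le\frac2\epsilon,\qquad \frac{\epsilon p^2}4\le\eta\le\min\Big\{\frac1\epsilon,\frac{9\epsilon p^2}4\Big\},\qquad p+\eta-p\sqrt{\frac{a_0}{a-1}}\le L(a)\le p+\eta.\tag{3}$$
For $a_0<a\le T$ we have $\tau(a)\le pa+\frac p2\sqrt{a_0a}$ and $\Lambda(a-1)\ge(p+\eta)(a-1-a_0)-2p\sqrt{a_0a}$. Therefore
$$\tau(a)-\Lambda(a-1)\le(p+\eta)(a_0+1)+\tfrac52p\sqrt{a_0a}-\eta a\le6m+\frac{25p^2a_0}{16\eta}\le13m.$$
So no ad defaults on $\mathcal G$.

*Step 3: the plan.* Consider the histories of Algorithm 1 that have state $s$ and are followed by an impression of $j$. Let $y(s,j)\ge0$ be the sum of the weights of these impressions. By (2), $\mathcal L_\mu(y)$ equals $\delta_0$ plus the expected weighted sum of $\delta_{c+e_j}-\delta_c$ over the algorithm's clicks. This telescopes to $\mathbb E_\mu[X]$.

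By (1), $y(s,0)$ is a sum over the histories with state $s$. Each contributes the weight of its last impression minus the weight of its next one. Here the last weight is $1$ for the empty history, and the next weight is $0$ if the algorithm halts. Every contribution is at least $-1$.

Weights are constant within an attempt, and a successful attempt of weight below $1$ ends the run. A negative contribution therefore requires a missed deadline, so the prefix read by that history forces a default. The algorithm is deterministic, so distinct histories read distinct prefixes. Lemma 2 gives $y(s,0)\ge-(T+1)^K\beta M(s)$. Moreover,
$$TQ\,(T+1)^K\beta=2K(K+1)T^2(T+1)^{2K}e^{-a_0/12}\le(T+1)^{7K}e^{-a_0/12}\le1.$$
Thus Theorem 1 applies, and $\beta\le1/T$.

*Step 4: welfare.* Let $x_j$ be the expected number of clicks on ad $j$ under an optimal policy. Then $\sum_{j:\mu_j>0}p_jx_j\le T$. Interpolating each $w_j$ linearly, Jensen's inequality gives $\mathrm{OPT}\le\sum_jw_j(x_j)$.

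Assume $\mathcal G$. Every inactive ad has $\mu_j<\frac32\epsilon$, so these ads contribute at most $\frac32\epsilon T$ to the last sum. For active ads put $x_j'=(1-13\epsilon)x_jp_j/(p_j+\eta_j)$. By (3), taking the items of each active ad fractionally up to level $\max\{a_0,x'_j\}$ is a feasible knapsack solution. Also,
$$\sum_{j\text{ active}}(x_j-x_j')\le\sum_{j\text{ active}}\big(13\epsilon x_j+\tfrac94\epsilon p_jx_j\big)\le\tfrac{61}4\epsilon T.$$
So $X$ has welfare at least $\mathrm{OPT}-17\epsilon T$ on $\mathcal G$. The mechanism's regret is at most $17\epsilon T+\beta T+2=O(K\sqrt{T\log T})$. ∎

### A.3 Section 4.2 Proofs

If $\epsilon>1/10$, showing nothing meets the bound of Theorem 3. Assume $\epsilon\le1/10$. Then $\rho=(D+K)/T$ and $K\le\sqrt{KT}\le\sqrt\rho\,T\le\epsilon T$. From $2\sqrt T\le 2T\sqrt{\rho/\epsilon}\le r\le3T\sqrt{\rho/\epsilon}$ we get
$$\ln(T+1)\le r,\qquad \frac{2eT}r\le\frac e\rho,\qquad r\ln(e/\rho)\le\frac{\epsilon^3T}{7K^2}.\tag{4}$$
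In particular $Kr/\epsilon\le\epsilon T$. For $x\in\mathcal X$ we have $c^0+x\in\mathcal C$ and $x_j+r\le T$.

**Proof of Lemma 3.** Write $x=x(k)$ and $x'=x(k+e_j)$. If $x'\le k$, the tie-breaking rule gives $x'=x$. Hence $x'_j=k_j+1$.

Let $z=\lfloor(x+x')/2\rfloor$. Then $z\in\mathcal X$ and $z\le k$, so $H(z)\le H(x)\le H(x')$.

In each coordinate where $x+x'$ is odd, lower the larger of the two entries by one. The two resulting points have midpoint $z$, and at most $K$ clicks were removed. Since $\operatorname{def}(w)\le D$,
$$w(c^0+z)\ge\tfrac12\big(w(c^0+x)+w(c^0+x')\big)-D-K/2.$$
Also $\|z\|_2^2\le\frac12(\|x\|_2^2+\|x'\|_2^2)-\frac14\|x-x'\|_2^2$. Combining these bounds,
$$0\ge H(z)-\tfrac12\big(H(x)+H(x')\big)\ge\frac{\epsilon}{4T}\|x-x'\|_2^2-D-\frac K2.$$
Thus $\|x-x'\|_2\le r$, and $x_j\ge k_j+1-r$. ∎

**Proof of Theorem 3.** We verify the conditions of Theorem 1 and then bound the welfare. Fix the bids, and write $\top=(T,\dots,T)$.

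*Step 1: defaults and reading costs.* By Hoeffding's inequality, $q_j\le\mu_j-\epsilon$ except with probability $e^{-2m\epsilon^2}$. Condition on exploration entries for which this holds and $j$ is active. If click $a$ misses its deadline, then the $t=m+\lceil a/q_j\rceil$ entries after exploration contain fewer than $a\le(\mu_j-\epsilon)t$ ones. This has probability at most $e^{-2m\epsilon^2}$. So under every $\mu$, the probability that some ad defaults is at most
$$\beta=K(T+1)e^{-2m\epsilon^2}.$$

To *read an active stack to level $a$* is to read it until the $a$-th click after exploration, or until the first missed deadline if that comes earlier. This reveals $\min\{\kappa_j,a\}$, and exactly that many ones are read after exploration.

Let $x\in\mathcal X$. Reading all exploration entries, and each active stack $j$ to level $x_j+r$, takes at most
$$K(2m+1)+(1-6\epsilon)T+Kr/\epsilon\le T\tag{5}$$
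entries, because $K(2m+1)\le2\epsilon T+3K\le5\epsilon T$.

*Step 2: expansion over the caps.* For $k\in\{0,\dots,T\}^K$, put $J(k)=\{j:k_j<T\}$ and
$$\nu_k=\sum_{I\subseteq J(k)}(-1)^{|I|}\,\delta_{x(k+\mathbf 1_I)}.$$
Telescoping in each coordinate gives $\delta_{x(\kappa)}=\sum_{k\ge\kappa}\nu_k$. Note that $\nu_\top=\delta_{x(\top)}$.

Let $k\ne\top$. Then $\nu_k$ has total mass zero, and its coefficients have absolute sum at most $2^K$. For $i\in J(k)$, pair each set $I\not\ni i$ with $I\cup\{i\}$. By Lemma 3, each pair either cancels or is supported on $\{x_i>k_i-r\}$. So $\nu_k$ is supported on
$$\mathcal X_k=\{x\in\mathcal X:\ x_i+r>k_i\text{ for all }i\in J(k)\}.$$

The set $\mathcal X$ is downward closed. So $\mathcal X_k$, if nonempty, has a least element, which is joined to every other element by an increasing lattice path inside $\mathcal X_k$. Fix one such path for each element. Since $\nu_k$ has mass zero, summing along the paths gives
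$$\nu_k=\sum_{x,j}\alpha(k,x,j)\,(\delta_{x+e_j}-\delta_x),\qquad|\alpha(k,x,j)|\le2^K,$$
where $\alpha(k,x,j)\ne0$ only if both $x$ and $x+e_j$ lie in $\mathcal X_k$. These coefficients depend on the stacks only through the exploration entries.

Push the expansion of $\delta_{x(\kappa)}$ forward under the map $x\mapsto c^0+(x\wedge\kappa)$. Since $x(\kappa)\le\kappa$, we obtain
$$\delta_{c^0+x(\kappa)}=\delta_{c^0+(x(\top)\wedge\kappa)}+\sum_{k\ne\top}\sum_{x,j}\alpha(k,x,j)\,\mathbb 1\{\kappa\le k,\ \kappa_j>x_j\}\,(\delta_{c+e_j}-\delta_c),\tag{6}$$
where $c=c^0+(x\wedge\kappa)$ in each summand.

*Step 3: the plan.* The first term on the right of (6) is the outcome of a deterministic Estimate-then-Auction policy. It explores, and then reads each active stack $j$ to level $x(\top)_j$. By (5) it uses at most $T$ impressions. Let $y^0$ be its nonnegative plan.

Now fix $(k,x,j)$ with $k\neq\top$. Read the exploration entries and, if $\alpha(k,x,j)\ne0$, read each active stack $i$ to level $x_i+r$. The possible prefixes partition the space of stacks, and by (5) each has at most $T$ entries. Because $x\in\mathcal X_k$ and $r\ge1$, the prefix determines the corresponding summand of (6).

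Suppose this summand is nonzero on a prefix with state $(d,g)$. Since $\kappa\le k\ne\top$, the prefix forces a default. By Step 1,
$$c+e_j\le d\le c+r\mathbf 1.$$
Put $u=d-c-e_j$. Substituting $\mu_i=1-(1-\mu_i)$ in the factor $\mu^u$, the probability of the prefix becomes
$$\pi_\mu(d,g)=\sum_{0\le l\le u}(-1)^{|l|}\prod_i\binom{u_i}{l_i}\ \pi_\mu(c,g+l)\,\mu_j.\tag{7}$$
Each state on the right satisfies $|c|+|g+l|\le|d|+|g|-1<T$.

Define an array $z$, starting from zero. For every such $(k,x,j)$, prefix and $l$, add $\alpha(k,x,j)(-1)^{|l|}\prod_i\binom{u_i}{l_i}$ to the entry $z((c,g+l),j)$. The array $z$ does not depend on $\mu$. By (2), (6) and (7), the plan $y=y^0+z$ satisfies
$$\mathcal L_\mu(y)=\mathbb E_\mu\big[\delta_{c^0+x(\kappa)}\big]\quad\text{for every }\mu.$$
This is condition 1 of Theorem 1.

*Step 4: the correction is small.* Fix an entry $z((c,f),j)$. Its contributions are indexed by the following data.

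- A pair $(k,x)$, for which there are at most $(T+1)^{2K}$ choices.
- A state $(d,g)$ with $c\le d\le c+r\mathbf 1$ and $g\le f$, for which there are at most $(T+1)^{2K}$ choices.
- A prefix with that state that forces a default. By Lemma 2 there are at most $(T+1)^K\beta M(d,g)$ of these.

Each contribution has absolute value at most $2^K2^{Kr}$. In every coordinate,
$$\binom{d_i+g_i}{d_i}\le\binom{d_i+g_i}{d_i}\binom{d_i}{c_i}=\binom{d_i+g_i}{d_i-c_i}\binom{c_i+g_i}{c_i}\le\Big(\frac{eT}r\Big)^r\binom{c_i+f_i}{c_i}.$$
Hence $|z(s,j)|\le\zeta M(s)$, where
$$\zeta=2^K(T+1)^{5K}(2eT/r)^{Kr}\beta.$$

The function $M$ is nondecreasing in every coordinate. So (1) and $y^0\ge0$ give $y(s,a)\ge-3K\zeta M(s)$ for all legal pairs. By (4) and $m\ge\epsilon T/K$,
$$3K\zeta\,TQ\le(T+1)^{13K}\Big(\frac{2eT}r\Big)^{Kr}e^{-2m\epsilon^2}\le\exp\Big(14Kr\ln\frac e\rho-\frac{2\epsilon^3T}K\Big)\le1.$$
This is condition 2. It also shows that $\beta\le1/T$. The domains are closed under scaling by $[0,1]$, so Theorem 1 applies.

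*Step 5: welfare.* With probability at least $1-2\beta$, no ad defaults and $q_j\ge\mu_j-3\epsilon$ for all $j$. Fix stacks with this property. The auction then selects $c^0+x(\top)$, and every inactive ad has $\mu_j<4\epsilon$.

Let $C^*$ and $N^*$ be the click and impression counts of an optimal policy, run on independent stacks. Put $x_j=\lfloor(1-6\epsilon)q_jN_j^*\rfloor$ for active ads and $x_j=0$ for the others. Then $x\in\mathcal X$, and $x_j\ge(\mu_j-9\epsilon)N_j^*-1$ for every $j$.

Marginal values lie in $[0,1]$, and the penalty is at most $\epsilon T$ on $\mathcal X$. Therefore
$$w(C^*)\le w(c^0+x)+\sum_j(C_j^*-x_j)_+\le w(c^0+x(\top))+10\epsilon T+K+\sum_j|C_j^*-\mu_jN_j^*|.$$
Each $C^*_j-\mu_jN^*_j$ is the final value of a martingale with second moment at most $\mathbb E N_j^*$. By the Cauchy–Schwarz inequality, the last sum has expectation at most $\sqrt{KT}$.

Averaging over the optimal policy's run gives $w(c^0+x(\top))\ge\mathrm{OPT}-12\epsilon T$. The mechanism's regret is thus at most $12\epsilon T+2\beta T+2=O(\epsilon T)$. ∎

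### A.4 Section 5 Proofs

**Proof of Lemma 4.** Fix a truthful mechanism. When the advertiser has valuation $v_\theta$ and bids it, let $U(\theta)$ be her expected utility and let $E_i(\theta)=\mathbb E[h_i(C)]$. Both are functions of $\mu$.

*Step 1: the parameters do not interact.* Let $t<t'$. Applying truthfulness in both directions gives
$$(t'-t)\,E_1(t',\theta_2)\le U(t,\theta_2)-U(t',\theta_2)\le(t'-t)\,E_1(t,\theta_2).\tag{8}$$

Let $\mathcal P_i$ be the span of the monomials $\mu^d$ with $|d|\le T$ and $d(J_i)>a_i$. Under any policy, $\Pr(C=c)$ is a linear combination of the polynomials $\pi_\mu(c,f)$ with $|c|+|f|\le T$. Since $h_i(c)=0$ unless $c(J_i)>a_i$, we have $E_i(\theta)\in\mathcal P_i$.

Sum (8) over a uniform partition of $[t,t']$. The upper and lower sums differ by at most $T$ times the mesh, uniformly in $\mu$. So $U(t,\theta_2)-U(t',\theta_2)$ is a limit of elements of the finite-dimensional space $\mathcal P_1$, and belongs to it. In the same way, differences in the second parameter belong to $\mathcal P_2$. Consequently
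$$U(t,\theta_2)-U(t',\theta_2)-U(t,\theta_2')+U(t',\theta_2')\in\mathcal P_1\cap\mathcal P_2.$$
This intersection is $\{0\}$, because $a_1+a_2=T$. The middle term of (8) is therefore independent of $\theta_2$. It follows that
$$E_1(t',\theta_2')\le E_1(t,\theta_2)\qquad\text{for all }t<t'\text{ and all }\theta_2,\theta_2'.\tag{9}$$

*Step 2: regret.* Take $\mu=\mathbf 1$, so that $\mathrm{OPT}=\max_{\mathcal C}v_\theta$. Let $R$ be the regret. Since $V\ge v(x)-\lambda T$, we have $\Delta\le\lambda T$. Put $\sigma=\Delta/(4T)\le\lambda/4$.

A maximizer of $v$ has $h_1=0$ or $h_2=0$. The hypotheses and Step 1 are symmetric in the two groups, so we may assume $h_1=0$.

At $\theta=(\sigma,0)$ the optimum is $\max v$, and the mechanism's welfare is at most $\max v-\sigma E_1(\sigma,0)$. Hence $E_1(\sigma,0)\le R/\sigma$.

At $\theta=(2\sigma,\lambda)$ the optimum is at least $v(x)-2\sigma T\ge V+\Delta/2$. Also $v_\theta\le V+\lambda h_1$ pointwise. By (9),
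$$R\ge\Delta/2-\lambda E_1(2\sigma,\lambda)\ge\Delta/2-\lambda R/\sigma.$$
Since $1+\lambda/\sigma\le5\lambda T/\Delta$, this gives $R\ge\Delta^2/(10\lambda T)$. ∎

**Proof of Theorem 4.** Valuations are monotone, so the maximum $V$ in Lemma 4 is attained on the face $\{|c|=T\}$. For parts (a) and (b), take singleton groups, $a_1=a_2=T/2$, $x=(T,0)$ and $y=(0,T)$.

*(a)* Let $v(c)=c_1+c_2-c_1c_2/(2T)$ and $\lambda=1/4$. The marginal values of each $v_\theta$ lie in $[1/4,1]$ and are nonincreasing, so $v_\theta$ is a submodular valuation. On the face, put $h=h_1+h_2\le T/2$. Then
$$v_{(\lambda,\lambda)}=\frac{7T}8+\frac{h^2}{2T}-\frac h4\le\frac{7T}8.$$
Since $v(x)=v(y)=T$, Lemma 4 applies with $\Delta=T/8$.

*(b)* Let $v=h_1+h_2$ and $\lambda=1$. Each $v_\theta$ is a separable valuation, and $V=0$. Lemma 4 applies with $\Delta=T/2$.

*(c)* Let $D=\operatorname{def}(u)$, and assume $D>0$. Take $x,y,z$ attaining the defect. Since $u$ ignores ad $K$, we can reset their last coordinates so that $|x|=|y|=|z|=T$. The relation $x+y=2z$ still holds. Define
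$$d=x-y,\qquad J_1=\{j:d_j>0\},\qquad J_2=[K]\setminus J_1,\qquad \ell=d(J_1),\qquad a_i=z(J_i).$$
Then $\ell>0$, $\|d\|_1=2\ell$, and $h_2(x)=h_1(y)=0$. The number $\xi=(u(x)-u(y))/\ell$ lies in $[-1,1]$.

We will use budget-additive terms to penalize distance from the line through $x$ and $y$. For $j\in[K]$, put
$$\gamma^j=e_j-\frac{d_j}\ell\mathbf 1_{J_1}\in[-1,1]^K,\qquad \alpha^{j,\pm}=\frac{\mathbf 1\pm\gamma^j}2\in[0,1]^K.$$
With $Z=8K+11$ and $\lambda=4/Z$, define $v$ by
$$Zv(c)=u(c)+\big(|c|-\xi c(J_1)\big)+4\sum_{j,\pm}\min\{\alpha^{j,\pm}\cdot c,\ \alpha^{j,\pm}\cdot z\}+4c(J_1)+4c(J_2).$$

The second term is twice an additive valuation. For $t\in[0,4]$,
$$4c(J_i)-t\,h_i(c)=(4-t)\,c(J_i)+t\min\{c(J_i),a_i\}.$$
The weights sum to $1+2+8K+4+4=Z$. So every $v_\theta$ with $\theta\in[0,\lambda]^2$ lies in the stated convex hull.

Now let $c$ lie on the face. Put
$$\phi(c)=c(J_1)-a_1,\qquad P(c)=\sum_j|\gamma^j\cdot(c-z)|=\Big\|c-z-\frac{\phi(c)}\ell\,d\Big\|_1,\qquad F(c)=u(c)-\xi\phi(c).$$
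The sum of minima in the definition of $v$ equals $KT-P(c)/2$. Hence there is a constant $A$ such that
$$Zv=F-2P+A\quad\text{on the face}.$$
We have $P(x)=P(y)=0$ and $F(x)=F(y)=u(z)+D$.

On the face, $|\phi|=h_1+h_2$, so $\|c-z\|_1\le P(c)+2h_1(c)+2h_2(c)$. The function $F$ is $2$-Lipschitz in the $\ell_1$ norm, and $F(z)=u(z)$. Therefore
$$F(c)-2P(c)-4h_1(c)-4h_2(c)\le u(z).$$
It follows that $ZV\le u(z)+A$, while $Zv(x)=Zv(y)=u(z)+D+A$. Lemma 4 applies with $\Delta=D/Z$ and gives regret at least $D^2/(40ZT)$. ∎
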